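# Stochastic Complexity of Bayesian Networks with Many Observable Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic complexity of a Bayesian network with hidden nodes grows like $\lambda\log n$, where $n$ is the sample size and the learning coefficient $\lambda$ is determined by singularities. Yamazaki and Watanabe gave an upper bound $\mu$ for $\lambda$, and later work has sought exact values in order to correct BIC. This theory holds the number $N$ of observable nodes fixed. In this paper, we determine the stochastic complexity of the Yamazaki–Watanabe networks up to $O(\log\log n)$, uniformly for $N_0\le N\le n$, where $N_0$ is a constant. The numbers of hidden nodes and states are arbitrary but fixed, and the true components are positive and separated. The formula is explicit and has a phase transition. Until $n$ is exponentially large in $N$, the exact coefficient of $\log n$ is $\mu$. Afterwards it decreases to $\lambda$ along a curve governed by Rényi divergences. Consequently, a criterion based on exact learning coefficients can rank two networks in the opposite order to their marginal likelihoods throughout a range $N\le n\le e^{cN}$.

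## 1 Introduction

Bayesian networks with hidden nodes are used to explain many observed variables by a few unobserved causes. The numbers of hidden nodes and states are commonly chosen by minimizing the stochastic complexity, which is minus the logarithm of the marginal likelihood. These networks are singular models, so BIC does not approximate this quantity. Watanabe's theory [1] replaces half the dimension by a learning coefficient $\lambda$.

Yamazaki and Watanabe [2] studied networks whose hidden nodes are independent and are parents of all observable nodes. They proved a bound $\lambda\le\mu$, in which every surplus hidden state is charged $\log n$. Their aim was a foundation for a better information criterion.

Let us examine this charge in the simplest case. The true distribution $q$ consists of $N$ fair coins. The learner has one binary hidden node,
$$p(x|t,b,b')=(1-t)f_{b'}(x)+t f_b(x),$$
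where $f_b,f_{b'}$ are product distributions and the prior is uniform. For fixed $N$, the second component is undetectable when $t$ is of order $n^{-1/2}$. For $N\ge3$ the surplus state accordingly costs $\frac12\log n$ [3], so the bound of [2] is not tight.

However, for most $b$ the overlap of $f_b$ and $q$ is exponentially small in $N$. Unless $n$ is exponentially large, even one draw from $f_b$ would stand out in the sample. This forces $t$ to be of order $1/n$ and suggests the cost $\log n$ after all. Which cost is correct depends on how $n$ compares with $N$.

Earlier results on learning coefficients keep the model fixed. Exact values are known for naive Bayesian networks with two hidden states [3], binary latent trees [4], Bernoulli mixtures with one surplus component [5], and two-component multinomial mixtures [6]. Rousseau and Mengersen [7] described how surplus mixture components are emptied. Drton and Plummer [8] built an information criterion from learning coefficients, and Wang and Yang [9] use them in finite-sample risk bounds. Coefficients of the same form as $\mu$ occur for the variational free energy [10] and for data with observed labels [11]. At the other extreme, Chandra, Canale and Dunson [12] showed that Bayesian clustering can degenerate when the dimension grows and $n$ is fixed. We know of no earlier evaluation of the stochastic complexity of these networks that is uniform in $n$ and $N$.

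In this paper, we give such an evaluation. The main idea is to relate the cost of a surplus state to the problem of detecting a sparse mixture, studied by Ingster [13] and by Donoho and Jin [14]. As in Cai and Wu [15], detectability is measured by the Hellinger distance. The cost turns out to be a prior average of the detection threshold, and this average can be computed one observable node at a time.

## 2 Bayesian Learning and Stochastic Complexity

In this section, we fix the notation and collect three elementary tools.

### 2.1 Bayesian Learning

Let $X^n=(X_1,\dots,X_n)$ be independent samples from a positive distribution $q$ on a finite set. For a model $p_w$ and a prior $\varphi$, put
$$\Lambda(w)=\sum_{i=1}^n\log\frac{p_w(X_i)}{q(X_i)},\qquad Z=\int e^{\Lambda(w)}\varphi(dw).$$
The stochastic complexity and its average are
$$F(X^n)=-\log Z,\qquad F(n)=\mathbb E F(X^n).$$
The difference of $F(X^n)$ between two learners is a log Bayes factor. The Bayesian generalization error is $G(n)=F(n+1)-F(n)$. For a fixed model, the learning coefficient is the limit of $F(n)/\log n$.

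### 2.2 Basic Properties

**(Proposition 1)** We have $\mathbb E e^{\Lambda(w)}=1$. Hence $\mathbb E\int_Ae^{\Lambda}d\varphi=\varphi(A)$ for every non-random set $A$, and
$$\mathbb E|\Lambda(w)|\le n\,\mathrm{KL}(q\|p_w)+2 .$$

**(Proposition 2)** For nonnegative functions, let $\mathsf H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. If $g\ge0$, then $\mathsf H(p+g,p'+g)\le\mathsf H(p,p')$ and
$$\tfrac18\sum_x\min\{g,g^2/q\}\le\mathsf H(q+g,q)^2\le\sum_x\min\{g,g^2/q\}.$$
If $p$ is a probability distribution, then $\|p-q\|_1\le2\mathsf H(p,q)$. If also $p\ge q/2$, then $\mathrm{KL}(q\|p)\le C\mathsf H(p,q)^2$ with an absolute constant $C$.

These facts are standard. The third follows from the classical Fourier method for concentration functions, and we include a proof.

**(Proposition 3)** Let $W$ be a sum of $N$ independent centered random vectors in $\mathbb R^d$, each of norm at most 1. Then $\mathbb P(|W|\le C_d)\ge c_dN^{-d/2}$, where $C_d,c_d>0$ depend only on $d$.

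(Proof) For a small constant $\eta>0$, let $\chi$ be the characteristic function of $\eta W$, and let $V(\omega)=\mathrm{Var}(\omega\cdot\eta W)$. For $|\omega|\le1$, expanding each factor gives $\chi=\exp(-V/2+O(\eta V))$. Therefore
$$|\chi-e^{-V/2}|\le C\eta e^{-V/8}.$$
Put $I=\int_{|\omega|\le1/2}e^{-V/2}d\omega$. Then $\int_{|\omega|\le1}e^{-V/8}d\omega=2^dI$. Also $I\ge cN^{-d/2}$, because $V\le N|\omega|^2$.

Let $\kappa$ be the convolution square of an even smooth function that is positive on $|\omega|<1/2$ and zero elsewhere. Its Fourier transform $k$ is bounded and nonnegative. For small $\eta$,
$$\mathbb E\,k(\eta W)=\int\kappa\chi\ge cI,\qquad \mathbb E\,|\eta W|^2k(\eta W)=-\int(\Delta\kappa)\chi\le CI .$$
Hence $\mathbb E[k(\eta W);|\eta W|\le A]\ge(c-C/A^2)I$. Take $A$ large. (End of Proof)

## 3 Main Results

In this section, we define the networks and state the theorems.

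### 3.1 Bayesian Networks

Write $[m]=\{1,\dots,m\}$. The observable nodes are $x_j\in[Y_j]$ for $j\in[N]$, where $2\le Y_j\le\bar Y$. A *table* $b=(b_1,\dots,b_N)$ consists of a probability vector $b_j$ on each $[Y_j]$. It has $M=\sum_j(Y_j-1)$ free parameters and defines
$$f_b(x)=\prod_{j=1}^Nb_j(x_j).$$

There are $K$ independent hidden nodes. Node $k$ has distribution $a_k$ on $[T_k]$. A joint state $h=(h_1,\dots,h_K)$ is called a *cell*, and there are $J=\prod_kT_k$ cells. The learner of [2] is
$$p_w(x)=\sum_h\rho_hf_{b_h}(x),\qquad\rho_h=\prod_{k=1}^Ka_k(h_k).$$
Under the prior, all probability vectors are independent. Each $b_{hj}$ is uniform, and each $a_k$ is Dirichlet$(\alpha,\dots,\alpha)$ with $\alpha>0$. The choice $\alpha=1$ is the uniform prior, which is covered by [2].

### 3.2 Main Results

The true distribution is
$$q=\sum_{r=1}^R\rho^*_rf_r,\qquad f_r=f_{b^*_r},\quad\rho^*_r>0 .$$
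An *embedding* is an injection $\iota$ from $[R]$ to the cells for which there are distributions $a^*_k$ satisfying $\prod_ka_k^*(\iota(r)_k)=\rho^*_r$ for all $r$. Let $E_k$ be the support of $a_k^*$, and let $S_k=|E_k|$. The image of $\iota$ is then $\prod_kE_k$, so $R=\prod_kS_k$. The states outside $E_k$ are the *surplus states* of node $k$.

We make two assumptions.

**(A1)** An embedding exists. This is the realizability condition of [2], with $S_k=1$ for a hidden node that is absent from the true network.

**(A2)** There is $\delta>0$ such that all $b^*_{rj}(y)\ge\delta$ and, for each $r\ne r'$, the inequality $\|b^*_{rj}-b^*_{r'j}\|_\infty\ge\delta$ holds for at least $\delta N$ indices $j$.

All constants below depend only on $K,(T_k),\alpha,(\rho_r^*),\delta$ and $\bar Y$. In particular, they do not depend on $n$, on $N$, or on the true tables.

Let $\Theta=\{\theta\in[0,1]^R:|\theta|\le1\}$, where $|\theta|=\sum_r\theta_r$. We always write $s=1+|\theta|$. For a probability vector $\beta$ on $[Y_j]$, define
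$$\psi_{j\theta}(\beta)=\sum_y\beta(y)^s\prod_rb^*_{rj}(y)^{-\theta_r}.$$
When $R=1$, $\log\psi_{j\theta}$ is $s-1$ times the Rényi divergence of order $s$. With $d\beta$ the uniform probability measure, put
$$\Phi_m(n)=\min_{\theta\in\Theta}\left\{\frac\alpha s\log n-m\sum_{j=1}^N\log\int\psi_{j\theta}(\beta)^{-\alpha/(ms)}d\beta\right\}.\tag{1}$$
This will be the cost of a surplus state that opens $m$ new cells. Finally, define
$$B=\sum_{r,j}\left\{\frac{Y_j-1}2\log\frac{\rho^*_r}{2\pi e}-\frac12\sum_y\log b^*_{rj}(y)-\log(Y_j-1)!\right\},$$
$$\bar F(n)=B+\frac{MR}2\log n+\min_\iota\sum_{k=1}^K\left\{\frac{S_k-1}2\log n+(T_k-S_k)\,\Phi_{R/S_k}(n)\right\}.\tag{2}$$
The minimum is over embeddings. The term $B$ is the constant of Clarke and Barron [16] for the true tables. It is $O(N)$ and depends on neither $n$ nor the learner.

**Theorem 1** *Assume (A1) and (A2). There are constants $N_0\ge3$ and $C$ such that, for all $N_0\le N\le n$,*
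$$|F(n)-\bar F(n)|\le C\log\log n .$$
*More precisely,*
$$\mathbb E\,|F(X^n)-\bar F(n)-\Xi|\le C\log\log n,\tag{3}$$
*where the random variable $\Xi$ has mean zero and does not depend on $K,(T_k),\alpha$. If $N\ge C\log n$, then $|F(n)-\bar F(n)|\le C$.*

To describe the two ends of this formula, define
$$\lambda=\frac{MR}2+\min_\iota\sum_k\left\{\frac{S_k-1}2+\frac\alpha2(T_k-S_k)\right\},$$
$$\mu=\frac{MR}2+\min_\iota\sum_k\left\{\frac{S_k-1}2+\alpha(T_k-S_k)\right\}.$$
For $\alpha=1$, $\mu$ is exactly the upper bound of [2], applied to the best embedding.

**Theorem 2** *Under the conditions of Theorem 1, there are constants $c,C>0$ for which the following hold.*

*(i) If $N\le n\le e^{cN}$, then*
$$F(n)=\mu\log n+B+O(1).$$

*(ii) If the learner is redundant, that is, $J>R$, then*
$$c\min\{N,\log n\}\le\bar F(n)-\lambda\log n-B\le C\min\{N,\log n\}.$$
*Thus $\lambda$ is the learning coefficient for each fixed $N\ge N_0$. As $n\to\infty$, the formula $F(n)=\lambda\log n+B+o(\log n)$ holds if and only if $N=o(\log n)$.*

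*(iii) The function $\bar F$ is concave in $\log n$. Its slope starts at $\mu$ and tends to $\lambda$.*

## 4 Proof of Main Theorems

Put $L=\log n$. The letters $c,C$ denote positive constants that may change from line to line. We take $N_0$ large. We may also take $n$ large, since bounded $n$ is covered by enlarging $C$.

"With high probability" (w.h.p.) means with probability $1-O(n^{-3})$. We have $q\ge\delta^N$. Also, with prior probability at least $c^N$, all table entries exceed $1/(2\bar Y)$. These facts give $|F(X^n)|\le CnN\le Cn^2$. The same bound holds for $\bar F$ and for the variables $\Xi$ defined below. Exceptional events of probability $O(n^{-3})$ can therefore be ignored in (3).

Section 4.1 deduces Theorem 2 from Theorem 1. Sections 4.2–4.4 prove Theorem 1 for $N\le L^2$, and Section 4.5 proves it for $N\ge CL$.

### 4.1 Preliminary Lemmas

**Lemma 1** *We have $1\le\psi_{j\theta}\le1/\delta$. For $1\le m\le R$,*
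$$\min\{\alpha L,\tfrac\alpha2L+cN\}\le\Phi_m(n)\le\min\{\alpha L,\tfrac\alpha2L+CN\}.$$

(Proof of Lemma 1) The bound $\psi_{j\theta}\le1/\delta$ is immediate. Taking $\theta=0$ or $|\theta|=1$ in (1) then gives the upper bound on $\Phi_m$.

Jensen's inequality gives
$$\psi_{j\theta}(\beta)\ge\exp\sum_r\theta_r\mathrm{KL}(\beta\|b^*_{rj})\ge1 .$$
Each divergence is at most $\log(1/\delta)$, and its average over $\beta$ is at least $c$ by Pinsker's inequality. Hence every integral in (1) is at most $1-c|\theta|$.

Let $x=1-1/s$, so that $0\le x\le1/2$ and $x\le|\theta|$. The expression minimized in (1) is at least $\alpha L(1-x)+cNx$. This is smallest at an endpoint of $[0,1/2]$. (End of Proof)

Theorem 2 (i) and (ii) follow from Theorem 1 and Lemma 1. For (iii), note that $\bar F$ is a minimum of affine functions of $L$. It equals $\mu L+B$ for $L\le cN$, and it always differs from $\lambda L+B$ by $O(N)$.

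**Lemma 2** *There are disjoint sets $A_1,\dots,A_R$ with $f_r(A_r)\ge1-e^{-cN}$. For every table $b$, there is $r(b)\in[R]$ such that*
$$f_b\Big(\bigcup_{r\ne r(b)}A_r\Big)\le e^{-cN}.$$

(Proof of Lemma 2) By (A2), each pair $\{r,r'\}$ has a statistic of the form $\sum_j\pm1\{x_j=y_j\}$ whose means under $f_r$ and $f_{r'}$ differ by at least $\delta^2N$. Let $A_r$ be the set on which, for every $r'\ne r$, this statistic is within $\delta^2N/4$ of its mean under $f_r$.

The two intervals belonging to a pair are at least $\delta^2N/2$ apart. The mean under any $f_b$ is therefore at distance at least $\delta^2N/4$ from one of them. Both claims follow from Hoeffding's inequality and $N\ge N_0$. (End of Proof)

### 4.2 The Cost of a Surplus State

From here to the end of Section 4.4, assume $N\le L^2$. Define
$$D(t,b)=\sum_x\min\left\{tf_b(x),\frac{t^2f_b(x)^2}{q(x)}\right\},\qquad\Psi_\theta(b)=\prod_j\psi_{j\theta}(b_j),$$
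$$\tau(b)=\max_{\theta\in\Theta}\,(n\Psi_\theta(b))^{-1/s}.$$
By Lemma 1, $n^{-1}\le\tau(b)\le n^{-1/2}$. The next lemma identifies $\tau(b)$ as the weight at which the component $f_b$ becomes detectable. Its proof uses Chernoff's exponential tilting [17].

**Lemma 3** *If $t\le\tau(b)$, then $D(t,b)\le C/n$. If $D(t,b)\le A/n$ with $A\ge1$, then $t\le AN^C\tau(b)$.*

(Proof of Lemma 3) It suffices to show, for $t>0$, that
$$N^{-C}\min_\theta t^s\Psi_\theta(b)\le D(t,b)\le C\min_\theta t^s\Psi_\theta(b).\tag{4}$$
Work on the support of $f_b$. Put $g_0=tf_b$ and $g_r=t^2f_b^2/f_r$. Since $c\max_rf_r\le q\le\max_rf_r$, the quantity $D$ is within a constant factor of $\sum_x\min_{0\le r\le R}g_r$. The geometric mean
$$g_\theta=g_0^{1-|\theta|}\prod_{r\ge1}g_r^{\theta_r}$$
has total mass $t^s\Psi_\theta(b)$. This proves the upper bound.

Now let $\theta$ minimize this mass, and let $\nu$ be the product distribution proportional to $g_\theta$. Differentiating towards each vertex of $\Theta$ gives
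$$\mathbb E_\nu\log(g_r/g_\theta)\ge0\qquad(0\le r\le R).\tag{5}$$
Each $\log(g_r/g_\theta)$ is a constant plus a sum of functions of single nodes. The $j$-th function is bounded in absolute value by $C+|\log b_j(x_j)|$. Moreover, $\nu_j(y)\le b_j(y)/\delta$.

Condition $\nu$ on the event that $b_j(x_j)\ge N^{-2}$ for all $j$. This event has probability at least $1/2$, and conditioning preserves independence. It changes each mean in (5) by $O(N^{-1}\log N)$, and it makes each summand $O(\log N)$. Proposition 3 in dimension $R+1$ therefore gives
$$\nu\Big(\min_r\log(g_r/g_\theta)\ge-C\log N\Big)\ge N^{-C}.$$
Since $\sum_x\min_rg_r=t^s\Psi_\theta(b)\,\mathbb E_\nu\min_r(g_r/g_\theta)$, the lower bound in (4) follows. (End of Proof)

**Lemma 4** *For independent uniform tables $b^{(1)},\dots,b^{(m)}$ with $m\le R$,*
$$\log\mathbb E\min_{i\le m}\tau(b^{(i)})^\alpha=-\Phi_m(n)+O(\log L).$$

(Proof of Lemma 4) Put $A=\mathbb E\,\tau(b)^{\alpha/m}$. A minimum is at most a geometric mean, so the expectation in the lemma is at most $A^m$.

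The range of $\tau$ meets $O(L)$ dyadic intervals. Hence some $t$ satisfies $t^{\alpha/m}\mathbb P(\tau\ge t)\ge cA/L$. The expectation is therefore at least $t^\alpha\mathbb P(\tau\ge t)^m\ge(cA/L)^m$.

By (1) and independence over $j$,
$$e^{-\Phi_m/m}=\max_\theta\mathbb E\,(n\Psi_\theta(b))^{-\alpha/(ms)}\le A .$$
The derivatives of $\log\psi_{j\theta}$ in $\theta$ are bounded, so $s^{-1}\log(n\Psi_\theta(b))$ is $CL^2$-Lipschitz in $\theta$. Bounding the maximum in $\tau$ by a sum over an $L^{-2}$-net of $\Theta$ gives $A\le L^Ce^{-\Phi_m/m}$. (End of Proof)

### 4.3 Parameters Close to the True Distribution

Put
$$\epsilon=L^3n^{-1/2},\qquad\zeta=n^{-0.46},\qquad\gamma=\frac1{100R},\qquad W_\epsilon=\{w:\mathsf H(p_w,q)\le\epsilon\}.$$
First we discard the complement of $W_\epsilon$ by a covering argument of the kind used in [18].

**Lemma 5** *W.h.p., $\Lambda(w)\le-L^5$ for all $w\notin W_\epsilon$.*

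(Proof of Lemma 5) The ratio $p_w(x)/q(x)$ is $e^{CN}$-Lipschitz in $w$, and $w$ has $O(N)$ coordinates. Hence the complement of $W_\epsilon$ contains a net of at most $e^{CL^4}$ points with the following property: every $w\notin W_\epsilon$ satisfies $p_w\le p_{w'}+n^{-2}q$ for some net point $w'$. For each net point,
$$\mathbb E\sqrt{p_{w'}(X_1)/q(X_1)+n^{-2}}\le1-\epsilon^2/2+1/n .$$
By Markov's inequality, $\prod_i(p_{w'}(X_i)/q(X_i)+n^{-2})$ exceeds $e^{-L^5}$ with probability at most $\exp(L^5/2-L^6/2+1)$. Sum over the net. (End of Proof)

For an embedding $\iota$, we divide the parameter as $w=(u,v)$.

- The part $u$ consists of the tables $b_{\iota(r)}$ and the normalized restrictions of $a_k$ to $E_k$. Omitting one entry of each probability vector, we regard $u$ as a vector of dimension $M'=MR+\sum_k(S_k-1)$. Its true value is $u^*$.
- The part $v$ consists of the other tables and the surplus weights $t_{kl}=a_k(l)$, $l\notin E_k$.

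Under the prior, $u$, $t$ and the other tables are independent. On $\|t\|_\infty\le\zeta$, the density of $t$ is within constant factors of $\prod t_{kl}^{\alpha-1}$. We have
$$p_{u,v}=(1-\sigma)p_u+g,\qquad g=\sum_{h\notin\iota([R])}\rho_hf_{b_h}.\tag{6}$$
Here $p_u$ is the network without surplus states, so $p_{u^*}=q$. The total mass $\sigma$ of $g$ depends only on $t$ and satisfies $\sigma\le\sum t_{kl}$.

For a surplus state $(k,l)$, there are $R/S_k$ cells whose only surplus coordinate is $h_k=l$. Let $\tau_{kl}$ be the minimum of $\tau(b_h)$ over these cells. Different surplus states use disjoint sets of cells, so Lemma 4 gives
$$\log\mathbb E_\varphi\prod_{k,l}\tau_{kl}^\alpha=-\Phi^\iota+O(\log L),\qquad\Phi^\iota=\sum_k(T_k-S_k)\Phi_{R/S_k}(n).\tag{7}$$
Let $U_\iota=\{u:\|u-u^*\|_\infty\le L^2\zeta\}$.

**Lemma 6** *There are non-random sets $W'$ and $V_\iota\subset\{v:\|t\|_\infty\le\zeta\}$ such that*
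$$W_\epsilon\subset W'\cup\bigcup_\iota(U_\iota\times V_\iota),$$
$$\varphi(W')\le n^{-MR/2-\gamma N/2+C},\qquad\varphi(V_\iota)\le L^Ce^{-\Phi^\iota}.$$

(Proof of Lemma 6) We use polynomials that vanish at the true components, as in the method of moments [19]. A *test polynomial* $\Pi(b)$ is a product of factors $b_j(y)-e$, with $e\in[0,1]$ and with distinct indices $j$. It is the expectation under $f_b$ of a function bounded by 1. Hence, for $w\in W_\epsilon$,
$$\Big|\sum_h\rho_h\Pi(b_h)-\sum_r\rho_r^*\Pi(b_r^*)\Big|\le2\epsilon .\tag{8}$$

Let $Q=2^J+2R$. Let $d(b,b')$ be the $Q$-th largest of the numbers $\|b_j-b'_j\|_\infty$, and put $d_h=\min_rd(b_h,b_r^*)$. Summing over $r$ and over the exceptional indices gives, for $0<x\le1$,
$$\varphi(d_h\le x)\le CN^Q(Cx)^{M-Q\bar Y}.\tag{9}$$

*Step 1: cells far from all true tables are light.* We claim that
$$\rho_hd_h^{2R}\le2\epsilon .\tag{10}$$
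Treat $r=1,\dots,R$ in turn, using two new indices for each. At each stage, more than $2^J$ unused indices $j$ have a value $y_j$ with $|b_{hj}(y_j)-b^*_{rj}(y_j)|\ge d_h$. Record the signs of $b_{h'j}(y_j)-b^*_{rj}(y_j)$ over all $J$ cells $h'$, counting zero as positive. Two of these indices have the same sign pattern.

The product of the two corresponding factors vanishes at $b^*_r$, is nonnegative at every $b_{h'}$, and is at least $d_h^2$ at $b_h$. Multiply over $r$ and apply (8) to obtain (10).

*Step 2: every true table has a heavy cell near it.* Say that $h$ is *attached* to $r$ if $d(b_h,b_r^*)<n^{-\gamma}$. By (A2), a cell is attached to at most one $r$. By (10), an unattached cell has weight at most $2L^3n^{-0.48}$.

Call $j$ *good* if $\|b_{hj}-b^*_{rj}\|_\infty<n^{-\gamma}$ whenever $h$ is attached to $r$. At most $JQ$ indices are not good. For the ordered pairs $r\ne r'$, choose distinct good indices $j_{rr'}$ and values $y_{rr'}$ at which $b_r^*$ and $b^*_{r'}$ differ by at least $\delta$. We call these entries *anchors*, and write $b[rr']=b_{j_{rr'}}(y_{rr'})$.

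Apply (8) to $\prod_{r'\ne r}(b[rr']-b^*_{r'}[rr'])$. The true side has absolute value at least $\rho_r^*\delta^{R-1}$. Cells not attached to $r$ contribute $o(1)$. Hence some cell $\iota(r)$ attached to $r$ has weight at least $c$.

*Step 3: more than $R$ attached cells.* Let $W'$ be the set of $w\in W_\epsilon$ with more than $R$ attached cells. Fix $\iota$, the anchor positions, and one further attached cell $h_0$. There are at most $N^C$ choices.

Condition on all $a_k$, on the tables outside $\iota([R])$, and on the vectors $b_{\iota(r)j}$ at the anchor indices. For a non-anchor index $j$, apply (8) to
$$b_j(y)\prod_{r'\ne r}\big(b[rr']-b_{\iota(r')}[rr']\big).$$
This polynomial vanishes at $b_{\iota(r')}$ for $r'\neq r$. The only term of (8) not fixed by the conditioning is $b_{\iota(r)j}(y)$ times a fixed coefficient of absolute value at least $c$. So this entry is confined to an interval of length $C\epsilon$.

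These constraints have conditional probability at most $(C\epsilon)^{MR-C}$. Applying (9) to $h_0$, we obtain
$$\varphi(W')\le N^C(C\epsilon)^{MR-C}(Cn^{-\gamma})^{M-C}\le n^{-MR/2-\gamma N/2+C}.$$

*Step 4: exactly $R$ attached cells.* Let $d_*$ be the minimum of $d_h$ over $h\notin\iota([R])$, with $d_*=1$ if there is no such cell. Put $\epsilon_*=2\epsilon d_*^{-2R}$. Then $\epsilon_*=o(\zeta)$, and by (10) each of these cells has weight at most $\epsilon_*$.

Fix $r$ and $j$. For each $r'\ne r$, choose two new good indices, different from $j$, at which $b_r^*$ and $b^*_{r'}$ differ by at least $\delta$. Use one for a factor vanishing at $b^*_{r'}$ and the other for a factor vanishing at $b_{\iota(r')}$. The product $\Pi_r$ of all these factors has absolute value at least $c$ at both $b_r^*$ and $b_{\iota(r)}$.

Apply (8) first to $(b_j(y)-b^*_{rj}(y))\Pi_r$, for all $r,j,y$, and then to $\Pi_r$. This gives
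$$|b_{\iota(r)j}(y)-b^*_{rj}(y)|\le C\epsilon_*,\qquad|\rho_{\iota(r)}-\rho_r^*|\le C\epsilon_* .\tag{11}$$
Thus the image of $\rho^*$ under $\iota$ is within $o(1)$ of a product distribution. Product distributions form a closed set, and there are finitely many injections. Hence, for large $n$, $\iota$ is an embedding. Taking marginals gives $\|a_k-a^*_k\|_\infty\le C\epsilon_*$. In particular, $u\in U_\iota$ and $\|t\|_\infty\le\zeta$.

By (11), $(1-\sigma)p_u=q\,(1+O(N\epsilon_*))$ uniformly in $x$. Proposition 2 and (6) give
$$\mathsf H(q+g,q)\le\mathsf H\big(q,(1-\sigma)p_u\big)+\epsilon\le CN\epsilon_* .$$
For $h\notin\iota([R])$ we have $g\ge\rho_hf_{b_h}$, so $D(\rho_h,b_h)\le CN^2\epsilon_*^2$. The cells defining $\tau_{kl}$ have $\rho_h\ge ct_{kl}$. Lemma 3 now yields
$$t_{kl}\le L^Cd_*^{-4R}\tau_{kl}\qquad\text{for every surplus state }(k,l).\tag{12}$$
Let $V_\iota$ be the set of $v$ satisfying (12) and $\|t\|_\infty\le\zeta$.

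*Step 5: the mass of $V_\iota$.* Integrating over $t$ gives
$$\varphi(V_\iota)\le L^C\,\mathbb E_\varphi\Big[d_*^{-C}\prod\tau_{kl}^\alpha\Big].$$
By (7), the event $d_*\ge1/L$ contributes at most $L^Ce^{-\Phi^\iota}$.

On the complement, use $\tau\le n^{-1/2}$ and Lemma 1 to get $\prod\tau_{kl}^\alpha\le e^{CN-\Phi^\iota}$. Summing (9) over dyadic values of $x$ gives
$$\mathbb E_\varphi[d_*^{-C};\,d_*<1/L]\le CN^Q(C/L)^{M-C}\le L^{-N/2}$$
for $N\ge N_0$ and large $n$. This absorbs the factor $e^{CN}$. (End of Proof)

### 4.4 Integration over the Regular Parameters

The dimension of $u$ grows with $N$, so we cannot afford to lose a constant factor in each coordinate. Let $I$ be the Fisher information of $p_u$ at $u^*$, and let $\varphi(u)$ be the prior density of $u$. Define
$$\xi=\sum_i\nabla\log p_{u}(X_i)\Big|_{u=u^*},\qquad\Gamma_\iota=\frac{\varphi(u^*)(2\pi/n)^{M'/2}}{\sqrt{\det I}}\exp\frac{\xi^\top I^{-1}\xi}{2n}.$$

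**Lemma 7** *The eigenvalues of $I$ lie in $[c,C]$, and*
$$-\log\Gamma_\iota=B+\frac{M'}2L+\Xi-\chi_\iota+O(1).$$
*Here $\chi_\iota\ge0$ has bounded mean. The variable $\Xi$ has mean zero, satisfies $\Xi\le MR/2$, and does not depend on $\iota$ or on the learner.*

(Proof of Lemma 7) Let $I_0$ be the Fisher information when the hidden state is also observed. It is block diagonal, with eigenvalues in $[c,C]$. The block of $b_{\iota(r)j}$ has determinant $(\rho_r^*)^{Y_j-1}/\prod_yb^*_{rj}(y)$.

The difference $I_0-I$ is the expected conditional covariance, given $x$, of the score with the hidden state observed. The entries of this score are bounded. By Lemma 2, $x$ determines the hidden state except with probability $e^{-cN}$. So the entries of $I_0-I$ are $O(e^{-cN})$. This gives the eigenvalue bound and $\log\det I=\log\det I_0+O(1)$.

Next, $\xi^\top I^{-1}\xi/(2n)$ is the sum of $(\sum_ie(X_i))^2/(2n)$ over an orthonormal basis $\{e\}$ of the span of the scores in $L^2(q)$. Each term has mean $1/2$. Choose the first $MR$ basis elements to span the scores of the tables. This span does not depend on the learner.

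Let $\Xi$ be $MR/2$ minus the sum of the first $MR$ terms, and let $\chi_\iota$ be the sum of the others. Since the uniform density of each $b_{\iota(r)j}$ is $(Y_j-1)!$, substitution gives the formula. (End of Proof)

**Lemma 8** *There is a non-random function $u(v)$ with $\|u(v)-u^*\|_2\le C\sqrt N\sigma$ such that, w.h.p., for all $v$ with $\|t\|_\infty\le\zeta$,*
$$c\,\Gamma_\iota e^{\Lambda(u(v),v)}\le\int_{U_\iota}e^{\Lambda(u,v)}\varphi(u)\,du\le C\,\Gamma_\iota e^{\Lambda(u(v),v)} .$$

(Proof of Lemma 8) Each term $\rho_hf_{b_h}(x)$ contains at most one entry of each probability vector in $u$. On $U_\iota$, these entries are at least $c$. Hence every partial derivative in $u$ of order at most 3 is bounded by $C$ times the term itself.

It follows that the derivatives of $\log p_{u,v}(x)$ of orders 1, 2 and 3 are bounded. By (6), at $u^*$ those of orders 1 and 2 differ from the corresponding derivatives of $\log p_u(x)$ by at most $C\omega_v(x)$, where
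$$\omega_v=g/p_{u^*,v}\in[0,1],\qquad\mathbb E\,\omega_v(X_1)\le2\sigma\le C\zeta .$$

Each such difference is bounded, has variance $O(\zeta)$, and is $e^{CN}$-Lipschitz in $v$. Apply Bernstein's inequality on a net of $e^{CL^4}$ values of $v$. W.h.p., for all $v$, the sum of each difference over the sample is within $2L^3\sqrt{n\zeta}$ of its mean. By Hoeffding's inequality, w.h.p. the entries of $\xi$ and of $nI+\sum_i\nabla^2\log p_{u}(X_i)|_{u^*}$ are $O(L\sqrt n)$.

Define
$$\Delta_v=I^{-1}\,\mathbb E\,\nabla_u\log p_{u,v}(X_1)\big|_{u^*},\qquad u(v)=u^*+\Delta_v .$$
Then $\|\Delta_v\|_2\le C\sqrt N\sigma\le CL\zeta$. For $u^*+y\in U_\iota$, Taylor's formula gives
$$\Lambda(u^*+y,v)=\Lambda(u^*,v)+(\xi+nI\Delta_v)^\top y-\frac n2y^\top Iy+O\big(L^C(\zeta\sqrt{n\zeta}+n\zeta^3)\big).$$
The remainder is $o(1)$. Subtracting the same formula at $y=\Delta_v$, we obtain
$$\Lambda(u(v)+y,v)=\Lambda(u(v),v)+\xi^\top y-\frac n2y^\top Iy+o(1)$$
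whenever $u(v)+y\in U_\iota$.

The resulting Gaussian in $u$ has covariance $(nI)^{-1}$, and its center is within $CL\zeta$ of $u^*$. At least half of its mass therefore lies in $U_\iota$. Finally, $\varphi(u)/\varphi(u^*)$ is bounded above and below on $U_\iota$, because the tables have uniform priors. (End of Proof)

(Proof of Theorem 1 for $N\le L^2$) Put $\bar Z=\exp(-\bar F(n)-\Xi)$. Since $\Xi\le MR/2$, we have $\bar Z\ge n^{-MR/2-C}e^{-CN}$.

*Upper bound on $Z$.* By Lemmas 5, 6 and 8, Proposition 1 and Markov's inequality, w.h.p.
$$Z\le e^{-L^5}+n^3\varphi(W')+C\sum_\iota\Gamma_\iota\int_{V_\iota}e^{\Lambda(u(v),v)}\varphi(dv).$$
The first two terms are each at most $\bar Z$ when $N_0$ and $n$ are large. Because $u(v)$ is non-random, the last integral has mean $\varphi(V_\iota)\le L^Ce^{-\Phi^\iota}$. By Lemma 7, w.h.p.
$$\log(Z/\bar Z)\le C\log L+\sum_\iota\chi_\iota+\log(1+\mathcal V),$$
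where $\mathcal V\ge0$ has bounded mean. The right side has mean $O(\log L)$.

*Lower bound on $Z$.* Let $\iota$ attain the minimum in (2), and put
$$V^0=\{v:t_{kl}\le\tau_{kl}/N^2\text{ for every surplus state}\}.$$
By (7), $\varphi(V^0)\ge L^{-C}e^{-\Phi^\iota}$. For $v\in V^0$ we have $\sigma\le CN^{-2}n^{-1/2}$, so
$$(1-\sigma)p_{u(v)}=q\,(1+O(n^{-1/2})).$$

A cell with one surplus coordinate has $\rho_h\le\tau(b_h)$. A cell with two or more has $\rho_h\le1/n\le\tau(b_h)$. Lemma 3 and Proposition 2 give
$$\mathsf H(q+g,q)^2\le J^2\sum_{h\notin\iota([R])}D(\rho_h,b_h)\le C/n ,$$
and hence $\mathrm{KL}(q\|p_{u(v),v})\le C/n$. By Proposition 1, $\mathbb E|\Lambda(u(v),v)|\le C$.

Lemmas 7 and 8 and Jensen's inequality now give, w.h.p.,
$$\log(Z/\bar Z)\ge-C\log L-\frac1{\varphi(V^0)}\int_{V^0}|\Lambda(u(v),v)|\,\varphi(dv).$$
The last term has bounded mean. The two bounds prove (3). (End of Proof)

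### 4.5 Networks with Many Observable Nodes

Now assume $A_0L\le N\le n$, where $A_0$ is a large constant. By Lemma 1, $\bar F(n)=\mu L+B$. Put $\nu=\mu-MR/2$.

In this range we sum over the hidden states of the samples. For a labeling $z=(z_1,\dots,z_n)$ by cells, let $\varphi(z)$ be its prior probability. Let $p_z$ be the distribution of the sample given $z$, with the tables integrated out. Writing $q(X^n)=\prod_iq(X_i)$, we have
$$Z=\sum_z\varphi(z)\,p_z(X^n)/q(X^n).\tag{13}$$
For any fixed set of $m$ samples in one cell, the counts of the values of node $j$ are uniform under $p_z$ on their $\binom{m+Y_j-1}{Y_j-1}$ possibilities. They are independent over nodes and cells.

Let $z_i^*\in[R]$ be the true label of $X_i$, and let $n_r$ be the size of class $r$. Define $p_{z^*}$ in the same way as $p_z$. Put
$$\rho^*(z^*)=\prod_i\rho^*_{z_i^*},\qquad f^*=\prod_if_{z_i^*}(X_i),\qquad F_*=\log\frac{f^*}{p_{z^*}(X^n)} .$$
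Let $\hat z_i=r$ when $X_i\in A_r$. W.h.p.,
$$\hat z=z^*,\qquad|n_r/n-\rho^*_r|\le n^{-1/4},\qquad1\le\frac{q(X^n)}{\rho^*(z^*)f^*}\le2 .\tag{14}$$
The first statement follows from Lemma 2, and the second from Hoeffding's inequality. For the third, note that the ratio is $1/\mathbb P(z^*|X^n)$, and apply Markov's inequality to $\mathbb P(z^*\ne\hat z|X^n)$.

The contribution of $(r,j)$ to $F_*$ is $\log\binom{n_r+Y_j-1}{Y_j-1}$ plus the logarithm of the true multinomial probability of the observed counts. We use two standard consequences of Stirling's formula for a multinomial distribution with $m$ trials and $Y$ probabilities $\beta(y)\ge\delta$. Its largest atom is $O(m^{-(Y-1)/2})$, and its entropy is
$$\frac{Y-1}2\log(2\pi em)+\frac12\sum_y\log\beta(y)+O(1/m).$$
The event $n_r<n\rho_r^*/2$ has probability at most $e^{-cn}$. On its complement, $\log n_r$ has mean $\log(n\rho_r^*)+O(1/n)$. Consequently,
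$$F_*\le\frac{MR}2L+CN\quad\text{on (14)},\qquad\mathbb EF_*=\frac{MR}2L+B+O(N/n).\tag{15}$$

If $n_{kl}$ samples have state $l$ at node $k$ under $z$, then
$$\varphi(z)=\prod_k\frac{\Gamma(T_k\alpha)}{\Gamma(n+T_k\alpha)}\prod_l\frac{\Gamma(n_{kl}+\alpha)}{\Gamma(\alpha)}.\tag{16}$$
For an embedding $\iota$, write $\iota z^*$ for the labeling $(\iota(z^*_i))_i$. On (14), Stirling's formula gives
$$\log\frac{\varphi(\iota z^*)}{\rho^*(z^*)}=-\sum_k\Big\{\frac{S_k-1}2+\alpha(T_k-S_k)\Big\}L+\chi'_\iota+O(1).\tag{17}$$
Here $\chi_\iota'=n\sum_k\mathrm{KL}(\hat a_k\|a_k^*)\ge0$, with $\hat a_k(l)=n_{kl}/n$. Its mean is bounded, because the Kullback information is at most the chi-square divergence.

Keeping one term of (13), we obtain w.h.p.
$$Z\ge c\,n^{-\nu}e^{-F_*}.\tag{18}$$
For the reverse bound, call $z$ *near* if it differs from $\iota\hat z$ in at most $m_0$ places for some injection $\iota$. Otherwise call it *far*.

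**Lemma 9** *If the constants $m_0$ and $A_0$ are large enough, then w.h.p. the far labelings contribute at most $n^{-\nu}e^{-F_*}$ to (13).*

(Proof of Lemma 9) Let $e(x)=(1\{x_j=y\})_{j,y}$. Let $\mathcal T$ be the set of samples for which all $\hat z_i$ are defined, each class $G_r=\{i:\hat z_i=r\}$ has at least $n\rho_r^*/2$ elements, and
$$\Big\|\sum_{i\in G_r}(e(X_i)-b_r^*)\Big\|_2\le C\sqrt{nN}\qquad(r\in[R]),\tag{19}$$
$$\Big\|\sum_{i\in G}(e(X_i)-b^*_{\hat z_i})\Big\|_2\le C\sqrt{|G|N}+C|G|\sqrt L\qquad(G\subset[n]).\tag{20}$$
Given $z^*$, Hoeffding's inequality and a $1/2$-net of the unit sphere show that
$$\Big\|\sum_{i\in G}(e(X_i)-b^*_{z_i^*})\Big\|_2^2\le C|G|(N+x)$$
with probability at least $1-e^{-x}$. Take $x=N$ for the classes and $x=5|G|L$ for the other sets. A union bound shows that $X^n\in\mathcal T$ w.h.p.

We claim that, for any prescribed constant $A_1$, suitable $m_0$ and $A_0$ give
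$$p_z(X^n\in\mathcal T,\ z\text{ is far})\le n^{-MR/2}e^{-A_1N}\qquad\text{for every }z.\tag{21}$$
The far part of (13), restricted to $\mathcal T$, then has mean at most the right side of (21). The lemma follows from Markov's inequality, (15) and $N\ge L$, once $A_1$ is large.

To prove (21), generate the sample under $p_z$ by first drawing the tables. Put $\kappa(h)=r(b_h)$, as in Lemma 2, and let
$$\mathcal B=\{i:\hat z_i\ne\kappa(z_i)\}.$$
We sum over the $R^J$ possible maps $\kappa$ and over the sets $\mathcal B$. Given the tables, the requirement on the samples in $\mathcal B$ has probability at most $e^{-cN|\mathcal B|}$, independently of the other samples. For large $A_0$,
$$\sum_{|\mathcal B|=m}e^{-cN|\mathcal B|}\le e^{-cNm/2}.\tag{22}$$
The sets with $|\mathcal B|>\sqrt n$ therefore contribute at most $Ce^{-cN\sqrt n}$, which is negligible in (21).

Fix $\kappa$ and a set $\mathcal B$ with $|\mathcal B|\le\sqrt n$. After extracting the factor $e^{-cN|\mathcal B|}$, drop the restriction on the tables. Put $G^h=\{i\notin\mathcal B:z_i=h\}$. On the event under study,
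$$G_r\setminus\mathcal B=\bigcup_{\kappa(h)=r}G^h .$$
Let $G^{\iota(r)}$ be a largest set in this union. It has at least $cn$ elements, or else the event is empty. Removing $\mathcal B$ from the sum in (19) changes only the constant.

The vectors $\sum_{i\in G^h}e(X_i)$ are independent. If $|G^h|=m\ge1$, such a vector is uniform on at least $(cm)^M$ points, which we identify with points of $\mathbb Z^M$. For $x\ge1$, a ball of radius $x\sqrt N$ contains at most $(Cx)^M$ of them. So every such ball has probability at most $(Cx/m)^M$.

Apply this to the $R$ cells $\iota(r)$, conditionally on the other cells. The constraints (19) then have probability at most $(C/\sqrt n)^{MR}$.

If $z$ is far, then either $|\mathcal B|>m_0/2$, or some cell $h\notin\iota([R])$ has $|G^h|\ge m_0/(2J)$. In the second case, (20) for $G^h$ has probability at most $(C\eta)^M$, where
$$\eta=(2J/m_0)^{1/2}+A_0^{-1/2}.$$
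By (22), the total over $\kappa$ and $|\mathcal B|\le\sqrt n$ is at most
$$C^Nn^{-MR/2}\big(e^{-cNm_0/4}+(C\eta)^M\big).$$
These constants do not depend on $m_0$ or $A_0$. Taking both large proves (21). (End of Proof)

**Lemma 10** *W.h.p., the near labelings contribute at most*
$$n^{-\nu}e^{-F_*}\,\mathcal V\exp\sum_\iota\chi'_\iota$$
*to (13), where the sum is over embeddings and $\mathcal V\ge0$ has bounded mean.*

(Proof of Lemma 10) Condition on $z^*$, with class sizes as in (14). Fix an injection $\iota$ and a labeling $z$ that differs from $\iota z^*$ exactly on a set $\mathcal B$ with $|\mathcal B|\le m_0$. Let $\mathcal B_1$ be the set of $i\in\mathcal B$ with $z_i\notin\iota([R])$, and let $\mathcal B_2=\mathcal B\setminus\mathcal B_1$. We first show that
$$\mathbb E\Big[1\{\hat z=z^*\}\frac{p_z(X^n)}{p_{z^*}(X^n)}\,\Big|\,z^*\Big]\le Ce^{-cN|\mathcal B_2|}.\tag{23}$$

The distributions $p_z$ and $p_{z^*}$ have the same marginal outside $\mathcal B$. Their ratio is therefore a ratio of conditional probabilities of $X_{\mathcal B}$, and it factors over $j$. Fix $X_{\mathcal B}=x_{\mathcal B}$. The samples in $\mathcal B_1$ contribute the non-random factor $p_z(x_{\mathcal B_1})$ to the numerator.

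Every other factor of the numerator or denominator has the form
$$\frac{\text{count}+1}{\text{size}+Y_j},$$
computed from one true class with boundedly many samples added or removed. It equals some $b^*_{rj}(y)$ plus an error whose mean and second moment are $O(1/n)$. It is always at least $1/(2n)$, and it is at least $\delta/2$ except with probability $e^{-cn}$.

For each $j$ there are at most $2m_0$ such factors. A second-order expansion shows that the mean of their ratio is $1+O(1/n)$ times its value at zero error. Since the nodes are independent given $z^*$,
$$\mathbb E\Big[\frac{p_z(X^n)}{p_{z^*}(X^n)}\,\Big|\,z^*,x_{\mathcal B}\Big]\le e^{CN/n}\,\frac{p_z(x_{\mathcal B_1})\prod_{i\in\mathcal B_2}f_{\iota^{-1}(z_i)}(x_i)}{\prod_{i\in\mathcal B}f_{z_i^*}(x_i)} .$$
Multiply by the probability of $x_{\mathcal B}$, and sum subject to $x_i\in A_{z_i^*}$ for $i\in\mathcal B_2$. For these indices $\iota^{-1}(z_i)\ne z_i^*$, so Lemma 2 and $N\le n$ give (23).

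Suppose that $\iota$ is an embedding. Each sample in $\mathcal B_1$ uses a surplus state, so (16) gives
$$\varphi(z)\le Cn^{-|\mathcal B_1|}\varphi(\iota z^*).$$
There are at most $Cn^{m_1+m_2}$ labelings with $|\mathcal B_1|=m_1$ and $|\mathcal B_2|=m_2$. Since $ne^{-cN}\le1$, (23) shows that
$$1\{\hat z=z^*\}\sum_z\frac{\varphi(z)\,p_z(X^n)}{\varphi(\iota z^*)\,p_{z^*}(X^n)}$$
has bounded conditional mean. Equations (14) and (17) give the required bound for these labelings.

Suppose that $\iota$ is not an embedding. The empirical distribution of $z$ is within $o(1)$ of the image of $\rho^*$, which is at positive distance from all product distributions. Bound $\varphi(z)$ by the maximum likelihood of $z$ over product distributions. Pinsker's inequality then gives $\varphi(z)\le e^{-cn}\rho^*(z^*)$. There are only $O(n^{m_0})$ such labelings, so by (23) they can be absorbed into $\mathcal V$. (End of Proof)

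(Proof of Theorem 1 for $N\ge A_0L$) By (18), Lemmas 9 and 10, and $\log(1+\mathcal V)\le\mathcal V$,
$$\mathbb E\,|F(X^n)-F_*-\nu L|\le C .$$
With (15), this gives $F(n)=\mu L+B+O(1)=\bar F(n)+O(1)$. It also gives (3) with
$$\Xi=\mathbb E[F_*|X^n]-\mathbb EF_*,$$
which does not depend on the learner. We use this $\Xi$ when $N>L^2$, and that of Lemma 7 when $N\le L^2$. For large $n$, the two cases cover the whole range. (End of Proof)

## 5 Discussion & Conclusion

Let us return to the fair coins of Section 1, with $\alpha=1$. Theorem 1 shows that the surplus state costs
$$\Phi_1(n)=\min_{1\le s\le2}\left\{\frac{\log n}s-N\log\int_0^1\big[2^{s-1}(\beta^s+(1-\beta)^s)\big]^{-1/s}d\beta\right\}.$$
The average Kullback information from a uniformly drawn coin to the fair coin is $\log2-\frac12\approx0.193$. Expanding at $s=1$ shows that $\Phi_1(n)<\log n$ once $\log n>0.194N$. In the other direction, Rényi divergences of order $s\ge1$ dominate the Kullback information, and Hoeffding's lemma then gives $\Phi_1(n)=\log n$ for $\log n\le0.16N$. With 200 observable nodes, $\Phi_1$ thus equals the charge of Yamazaki and Watanabe up to more than $10^{13}$ samples.

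The result also describes the generalization error. By Theorem 2 (i), for $N\le n<n'\le e^{cN}$,
$$\sum_{i=n}^{n'-1}G(i)=\mu\log\frac{n'}n+O(1).$$
In this cumulative sense, the learning curve is $\mu/n$ over the whole range. The limiting curve $\lambda/n$ applies only at larger sample sizes.

The difference affects model selection. The terms $B$, $\frac{MR}2\log n$ and $\Xi$ cancel in a Bayes factor, so the comparison is decided by the last term of (2). Suppose that the true network has two independent hidden nodes with three states each, and let $\alpha=1$. Compare learner I, which has one hidden node with nine states, with learner II, which has two hidden nodes with four and five states. By (3), the log Bayes factor in favor of II is
$$2\log n-3\Phi_3(n)+O_p(\log\log n).$$
For fixed $N$, it is asymptotic to $+\frac12\log n$, as the learning coefficients predict. For $N\le n\le e^{cN}$, it is asymptotic to $-\log n$. In this range the exact learning coefficients give the wrong sign.

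Several questions remain. We have kept the hidden structure fixed and assumed separated true components and uniform priors on the tables. Our constants are not explicit, and we have not identified the $\log\log n$ term when $N$ is below the transition. Under these assumptions, formula (2) supplies the correction to BIC for these networks at every sample size $n\ge N$, and it shows that the correction must depend on the ratio $N/\log n$.
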